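# Finite-Sample Valid Test Inversion Confidence Limits from Any Adaptive Search under Log-Concavity, with Application to Population Genetics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Test inversion confidence limits are usually located by a stochastic search, such as Robbins–Monro or adaptive quantile regression, whose justification is asymptotic in the number of simulations. We give a guarantee for every number of simulations and every search. Suppose that the estimator is stochastically increasing in a scalar parameter, and that its probability of exceeding any fixed value is log-concave in the parameter. Run any adaptive search with $N$ simulations, and average the first $N-k$ parameter values at which the simulated estimate exceeded the observed one, reporting the trivial limit if there are fewer. This upper limit has coverage at least $1-(k+1)/(N+1)$, the coverage given by the exact Monte Carlo test of a single hypothesis. For smooth families on a compact interval, we construct a search for which the limit also has the asymptotic variance of the optimally tuned Robbins–Monro process, with no first order bias. For continuous estimators and a large enough gain, its excess coverage at interior points is $O(\log N/N)$. In an exponential model, and among procedures of root-$N$ accuracy, we show that this order is optimal up to the logarithm, and that validity under monotonicity alone forces an excess of order at least $N^{-1/2}$. As an application, we obtain valid upper limits from the Watterson estimator under any specified genealogical model with neutral infinite-sites mutation.

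## 1. Introduction

Many models in population genetics, and elsewhere in science, can be simulated although the distribution of their estimators cannot be calculated. Test inversion suits such models. For a scalar parameter it gives exact confidence limits, provided that the tail probability of the estimator is known at every parameter value. In practice that probability has to be learned from a limited number of expensive simulations, and exactness is lost at this step.

The standard way to spend the simulations is the Robbins–Monro (RM) search of Garthwaite and Buckland (1992) and Carpenter (1999). Fisher, Schweiger and Rosset (2016) proposed adaptive quantile regression (AQR), which keeps the center of mass of the simulated parameter values at the current estimate of the endpoint. They showed that, under a linear quantile model and an ideal design, it has the same asymptotic variance as RM. Neither method comes with a guarantee that the reported interval covers the parameter with the stated probability.

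For a single hypothesis there is no such difficulty. The Monte Carlo test of Dwass (1957) and Barnard (1963) has the right level for every number $N$ of simulations. Its proof rests on exchangeability, and needs all $N$ simulations to be made at the value being tested. A search makes them at $N$ different values, chosen after seeing the data. We ask whether these $N$ simulations can give a confidence limit that is both valid and as accurate as RM.

In this paper we show that they can, under a shape condition that involves no unknown constants: the probability that the estimator exceeds the observed value should be increasing and log-concave in the parameter. Our results are as follows.

1. **Validity.** For any search and any $N$, the average of the first $N-k$ parameter values that produced an exceedance is an upper limit with error probability at most $(k+1)/(N+1)$ (Theorem 1). The proof rests on a sharp inequality for adaptively chosen Bernoulli trials. The condition may hold in a parametrization that depends on the data. At a small additional cost, it is needed only in the tail.
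2. **Efficiency.** For smooth families on a compact interval, a simple search makes this limit reject every interior parameter value with nearly the same probability as the Monte Carlo test that spends all $N$ simulations at that value (Theorem 2). The limit therefore attains the RM variance. For continuous estimators and a large enough gain, its excess coverage is $O(\log N/N)$.
3. **Necessity.** For families with positive continuous densities and $N-k\ge2$, the rule is valid for every search only if log-concavity holds (Proposition 1). In an exponential model, any procedure of root-$N$ accuracy has average excess coverage of order at least $1/N$ if it is valid under log-concavity. The order is at least $N^{-1/2}$ if it is valid under monotonicity alone (Theorem 3).

Finally, we apply the method to the Watterson estimator of the mutation rate. For upper limits the shape condition can be verified once, for all genealogical models.

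## 2. Why Is Coverage Not Already Guaranteed?

This section reviews three families of simulation methods for confidence limits, and the earlier ideas on which we draw.

The first family estimates the exact endpoint. It includes RM, AQR, and the quantile regression calibration used in likelihood-free inference (Dalmasso et al., 2021). The error of the estimate may have either sign, and the coverage statements are asymptotic.

The second family uses common random numbers. If the same random input is reused at every parameter value, a Monte Carlo test can be inverted with no loss of validity (Dufour, 2006; Harrison, 2012). Glazer and Stark (2024) do so by bisection, and point out that the RM limit need not be conservative. Their search needs the simulated $p$-value to be monotone or quasiconcave in the parameter for fixed random input. This is a property of the simulation code, and does not follow from stochastic monotonicity of the model. Apart from special cases, each bisection step also recomputes all $N$ statistics.

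The third family protects against the Monte Carlo error with a confidence bound. Yu, Banerjee and Ritov (2025) give nonasymptotic confidence sequences for the root of a regression function. Zhao (2026) constructs critical values that are valid with high probability in the presence of nuisance parameters, given a declared modulus of continuity or curvature. These bounds are designed to fall on the safe side of the exact answer, so they move the limit outward.

Our procedure uses independent simulations, needs no declared constants, and does not move the limit to first order. Averaging design points is an old idea. Dixon and Mood (1948) averaged the levels of an up-and-down experiment at which one type of response occurred, and averaging is a standard route to asymptotic efficiency in stochastic approximation (Polyak and Juditsky, 1992). The closest precedents that we know for our inequality are the comparisons of independent, non-identical trials by Hoeffding (1956), and of sums of independent geometric variables by Boland, El-Neweihi and Proschan (1994). In both, the success probabilities are fixed in advance. We have not found the adaptive inequality, or the resulting coverage guarantee, in the literature.

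## 3. Methodology

Let $\Theta$ be an interval, and let the estimator $T$ have law $P_\theta$ for $\theta\in\Theta$. Write

$$p_t(\theta)=P_\theta(T\le t),\qquad q_t(\theta)=1-p_t(\theta).$$

We assume throughout that the family is stochastically increasing, so that every $q_t$ is nondecreasing. We observe $T_0=t$. The exact upper endpoint at level $1-\alpha$ is the solution $U$ of $p_t(U)=\alpha$. Lower limits are obtained by changing the signs of $T$ and $\theta$, and a two-sided interval by combining two runs.

A *search* chooses design points $\theta_1,\dots,\theta_N\in\Theta$ one at a time. The point $\theta_n$ may be any measurable function of $t$, the earlier simulations and independent random numbers. Given the past, the simulator returns $T_n\sim P_{\theta_n}$. We call simulation $n$ an *exceedance* if $T_n>t$, and put $Y_n=\mathbf 1\{T_n\le t\}$. Grids, RM and AQR are all searches.

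Fix an integer $0\le k<N$ and let $m=N-k$. The Monte Carlo test of a value $\theta$ makes all the simulations at $\theta$, and rejects if there are at least $m$ exceedances. Given $t$, it rejects with probability $\beta(p_t(\theta))$, where

$$\beta(p)=P\{\mathrm{Bin}(N,p)\le k\}=P(W>p),\qquad W\sim\mathrm{Beta}(k+1,N-k).$$

The last expression defines $\beta$ for all real $p$. This test is our benchmark.

### 3.1 An inequality for adaptive trials

Consider a player who chooses the success probability of each of $N$ coins, and needs $m$ successes whose probabilities have geometric mean at most $x$. The next lemma says that it is optimal to choose $x$ every time. The proof uses the supermartingale method of Dubins and Savage (1965).

**Lemma 1.** *Let $Z_1,\dots,Z_N$ be $\{0,1\}$-valued and adapted to a filtration $(\mathcal F_n)$, and let $\pi_n=P(Z_n=1\mid\mathcal F_{n-1})$. For $1\le m\le N$ and $x\in[0,1]$, let $E$ be the event that there are at least $m$ successes, and that the product of the $\pi_n$ over the first $m$ successes is at most $x^m$. Then*

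$$P(E)\le P\{\mathrm{Bin}(N,x)\ge m\}.$$

**Proof.** For integers $n\ge0$, $j\ge1$ and real $y\ge0$, define

$$V(n,j,y)=P\{\mathrm{Bin}(n,\min(1,y^{1/j}))\ge j\},\qquad V(n,0,y)=\mathbf 1\{y\ge1\}.$$

We claim that for $n,j\ge1$ and $\pi\in[0,1]$,

$$\pi V(n-1,j-1,y/\pi)+(1-\pi)V(n-1,j,y)\le V(n,j,y),\tag{3.1}$$

where the first term is zero if $\pi=0$. If $j>n$, both sides vanish. If $j\le n$ and $y\ge1$, the right side is one. In the remaining case let $\xi=y^{1/j}<1$, and put

$$A=P\{\mathrm{Bin}(n-1,\xi)\ge j\}=V(n-1,j,y),\qquad B=\binom{n-1}{j-1}(1-\xi)^{n-j}.$$

We first show that

$$V(n-1,j-1,z)\le A+Bz\qquad\text{for all }z\ge0.\tag{3.2}$$

For $j=1$ this holds because $A,B\ge0$ and $A+B=1$. For $j\ge2$, the left side is continuous in $z$ and constant on $[1,\infty)$. On $(0,1)$ its derivative is

$$\binom{n-1}{j-1}\bigl(1-z^{1/(j-1)}\bigr)^{n-j},$$

which is nonnegative and nonincreasing. The function is therefore concave. At $z_0=\xi^{j-1}$ its slope is $B$, and its value is

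$$A+P\{\mathrm{Bin}(n-1,\xi)=j-1\}=A+Bz_0.$$

Thus the right side of (3.2) is its tangent at $z_0$, and (3.2) follows.

By (3.2), the left side of (3.1) is at most

$$A+By=P\{\mathrm{Bin}(n-1,\xi)\ge j\}+\xi\,P\{\mathrm{Bin}(n-1,\xi)=j-1\}=V(n,j,y).$$

This proves the claim.

Now start from $(j_0,y_0)=(m,x^m)$. If trial $n$ is a success and $j_{n-1}\ge1$, put $(j_n,y_n)=(j_{n-1}-1,\,y_{n-1}/\pi_n)$. Otherwise leave the pair unchanged. By (3.1), $V(N-n,j_n,y_n)$ is a supermartingale. Its initial value is $P\{\mathrm{Bin}(N,x)\ge m\}$, and its final value is the indicator of $E$. ∎

### 3.2 The exceedance average

Let $\mathcal A$ be the set of indices of the first $m$ exceedances of a search. We define the *exceedance average* by

$$\hat U=\frac1m\sum_{n\in\mathcal A}\theta_n,$$

and put $\hat U=\sup\Theta$ if there are fewer than $m$ exceedances. Our shape condition is the following.

**(L)** For every $t$, the function $q_t$ is log-concave on $\Theta$.

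**Theorem 1.** *Assume (L). For every $N$, every $0\le k<N$, every search, and all $t$ and $\theta$,*

$$P(\hat U<\theta\mid T_0=t)\le\beta(p_t(\theta)).\tag{3.3}$$

*Consequently, if $T_0\sim P_\theta$, then*

$$P_\theta(\theta\le\hat U)\ge1-\frac{k+1}{N+1}.$$

**Proof.** Condition on $T_0=t$. On the event $\hat U<\theta$ there are at least $m$ exceedances. By log-concavity and monotonicity,

$$\prod_{n\in\mathcal A}q_t(\theta_n)\le q_t(\hat U)^m\le q_t(\theta)^m.$$

Lemma 1, with $\pi_n=q_t(\theta_n)$ and $x=q_t(\theta)$, gives (3.3). Under $P_\theta$, the variable $p_{T_0}(\theta)$ is stochastically at least as large as a uniform variable. Since $\beta$ is nonincreasing,

$$P_\theta(\hat U<\theta)\le\int_0^1\beta(p)\,dp=EW=\frac{k+1}{N+1}.\qquad∎$$

The choice $k+1=\lfloor\alpha(N+1)\rfloor$ gives level $1-\alpha$ whenever $N\ge1/\alpha-1$. For example, with $N=99$, the average of the first 95 exceedance points is a 95% upper limit.

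Inequality (3.3) also controls the Monte Carlo error. If $p_t(U)=\alpha$, it gives $P(\hat U<U\mid T_0=t)\le P\{\mathrm{Bin}(N,\alpha)\le k\}$. A smaller $k$ therefore yields a finite-sample confidence bound for the exact endpoint, with no estimate of a slope or a density.

It matters that only the exceedances are averaged. Take $N=2$, $k=1$ and design points $\theta\pm h$, and let $q=q_t$ be log-linear and not constant. The probability of at least one exceedance is $q(\theta-h)+q(\theta+h)-q(\theta)^2$. This is larger than the benchmark $2q(\theta)-q(\theta)^2$, so (3.3) fails for the center of mass of all the points.

Because the proof conditions on $t$, condition (L) can be weakened in two ways.

**Corollary 1.**

*(a) Suppose that for each $t$ we know a continuous, strictly increasing function $\varphi_t$ such that $q_t\circ\varphi_t^{-1}$ is log-concave. Then Theorem 1 holds with the average replaced by $\varphi_t^{-1}\bigl(m^{-1}\sum_{n\in\mathcal A}\varphi_t(\theta_n)\bigr)$.*

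*(b) Suppose only that each $q_t$ is log-concave on $\{q_t\ge1/2\}$. Choose a point $a$ by any pilot procedure, and make $n_1$ new simulations at $a$. If fewer than $3n_1/4$ are exceedances, report $\sup\Theta$. Otherwise run any search confined to $\Theta\cap[a,\infty)$, and report its exceedance average. The error probability is at most $(k+1)/(N+1)+e^{-n_1/8}$.*

**Proof.** For (a), derive (3.3) in the parameter $\varphi_t(\theta)$ and integrate as before. For (b), condition on $t$ and $a$. If $q_t(a)<1/2$, the check is passed with probability at most $e^{-n_1/8}$, by Hoeffding's inequality. Otherwise $q_t$ is log-concave on the range of the search, and the proof of (3.3) applies. ∎

Thus about $8\log N$ simulations for the check reduce the assumption to one about the tail, at a cost of $1/N$ in the level.

### 3.3 Suggested algorithm

Every search gives a valid limit, but not every search gives a useful one. The number $K=\sum_{n\le N}Y_n$ of non-exceedances must be at most $k$, or the limit is trivial. It should also be close to $k$, or the limit is too large. An ordinary RM search lets $K$ fluctuate on the scale $\sqrt N$. We therefore locate the endpoint with the first half of the simulations, and use the second half to steer $K$. The steering follows the re-solving heuristics of online allocation, which spread the current deficit over the remaining steps (Jasin and Kumar, 2012).

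In the rest of this section $\Theta=[a,b]$, and $\Pi$ denotes projection onto $[a,b]$.

> **Algorithm 1.** *An upper limit at level $1-\alpha$ from $N$ simulations.*
>
> Input: the observed value $t$, a starting point $\theta_1\in[a,b]$ and a gain $c\ge1$.
>
> 1. Set $k=\lfloor\alpha(N+1)\rfloor-1$, $r=\lceil c^4\log N\rceil$, $\rho=(k-r)/N$ and $n_0=\lfloor N/2\rfloor$. Write $D_n=\sum_{i\le n}(Y_i-\rho)$ and $\tau_n=N-n+r$.
> 2. For $n=1,\dots,n_0$, simulate at $\theta_n$ and compute $\Pi\bigl(\theta_n+c(Y_n-\rho)/n\bigr)$. Call this value $\theta_{n+1}$ if $n<n_0$, and $w$ if $n=n_0$.
> 3. For $n=n_0+1,\dots,N$, simulate at $\theta_n=\Pi(w+cD_{n-1}/\tau_n)$.
> 4. Return the exceedance average $\hat U$ of all $N$ simulations.

Under (L), the output is valid whatever the gain. We will see that it is efficient for all large enough gains up to $\log N$, so the slope of $p_t$ need not be estimated.

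### 3.4 Asymptotics of the procedure

The efficiency results use the following smoothness condition in place of (L).

**(S)** The function $p_t$ is twice continuously differentiable on $[a,b]$, with $|p_t'|\le L$ and $|p_t''|\le L$. Moreover, $-p_t'\ge\gamma$ wherever $|p_t-\alpha|\le\eta$. Here $0<\gamma\le L$ and $\eta>0$.

Fix $t$, write $p=p_t$ and $\ell=\log N$, and fix $0<\delta\le(b-a)/4$. All probabilities are conditional on $T_0=t$ until Corollary 2. The constants $C$, $C_1$, $c_0$ and $N_0$, and those implied by $O(\cdot)$, depend only on $\alpha,\gamma,L,\eta,b-a$ and $\delta$. We assume that $N\ge N_0$ and $c_0\le c\le\ell$. Then $r\le\ell^5+1$, so we may assume that $0<\rho<1$, $|\rho-\alpha|\le\eta/2$ and $k>2r$.

Let $u$ solve $p(u)=\rho$. If there is no solution, put $u=a$ when $p(a)<\rho$, and $u=b$ when $p(b)>\rho$. With $\kappa=\min\{\gamma,\eta/(2(b-a))\}$ we have

$$(x-u)(p(x)-\rho)\le-\kappa(x-u)^2\qquad\text{for all }x\in[a,b].\tag{3.4}$$

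Indeed, either $|p(x)-\rho|\ge\eta/2$, or $-p'\ge\gamma$ on the whole interval between $u$ and $x$. Put $y_n=\theta_n-u$ and $\xi_n=Y_n-p(\theta_n)$.

**Lemma 2.** *Assume (S). With probability at least $1-6/N$, the following hold for Algorithm 1.*

*(a) If $u\le b-\delta$, then $K\le k$ and $\sum_{n\le N}(y_n^+)^2\le Cr$.*

*(b) If $u\ge a+\delta$, then $K\ge k-2r$ and $\sum_{n\le N}(y_n^-)^2\le Cr$.*

*(c) $\bigl|\sum_{n\le N}y_n\xi_n\bigr|\le C\bigl(\sum_{n\le N}y_n^2+\ell\bigr)$.*

**Proof.** Let $(h_n)$ be a bounded predictable sequence, and fix $\nu>0$. By Hoeffding's lemma, $\exp\bigl(8\nu\sum_{i\le n}h_i\xi_i-8\nu^2\sum_{i\le n}h_i^2\bigr)$ is a supermartingale. Its maximal inequality shows that, with probability at least $1-1/N$,

$$\sum_{i\le n}h_i\xi_i\le\nu\sum_{i\le n}h_i^2+\frac{\ell}{8\nu}\qquad\text{for all }n\le N.\tag{3.5}$$

Put $z_n=cD_{n-1}/\tau_n$ for $n>n_0$, and $z_n=0$ otherwise. We apply (3.5) with $\nu=\kappa/4$ to the four sequences $y_n$, $-y_n$, $z_n^+$ and $-z_n^-$. We also apply it with $\nu=\sqrt{\ell/N}$ to the constant sequences $1$ and $-1$. From now on we work on the event that all six bounds hold. This already gives (c). We take $c_0\ge\max(1,2/\kappa)$.

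*The first half.* We use the usual telescoping argument for gradient steps of size $1/n$ (see Hazan, Agarwal and Kale, 2007). Let $y_*=w-u$, and in this paragraph read $y_{n_0+1}$ as $y_*$. Projection does not increase the distance to $u$. Hence, by (3.4), for $n\le n_0$,

$$\frac nc\,y_{n+1}^2\le\frac{n-1}{c}\,y_n^2+\Bigl(\frac1c-2\kappa\Bigr)y_n^2+2y_n\xi_n+\frac cn.$$

Summing and using (3.5), we obtain

$$\frac{n_0}{c}\,y_*^2+\kappa\sum_{n\le n_0}y_n^2\le\frac\ell\kappa+c(1+\ell)\le Cc\ell.\tag{3.6}$$

In particular $Ny_*^2\le Cc^2\ell$, and $|y_*|\le\delta/2$ for $N\ge N_0$.

Now assume that $u\le b-\delta$. Then $p(u)\le\rho$, so (3.5), (3.6) and the Cauchy–Schwarz inequality give

$$D_{n_0}\le\sum_{n\le n_0}\xi_n+L\sum_{n\le n_0}|y_n|\le C\sqrt{Nc\ell}.$$

*The second half.* Put $v_n=z_n^+$ and $\Phi_n=c(D_n^+)^2/\tau_n$. Since $\tau_{n_0}\ge N/2$, we have $\Phi_{n_0}\le Cc^2\ell$. For real $D$ and $d$ we have $((D+d)^+)^2\le(D^+)^2+2D^+d+d^2$. Together with $\tau_{n-1}=\tau_n+1$, this gives, for $n>n_0$,

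$$\Phi_n\le\Phi_{n-1}+\frac{v_n^2}{c}+2v_n(Y_n-\rho)+\frac c{\tau_n}.\tag{3.7}$$

Suppose that $0<v_n\le\delta/2$. Then no projection occurs, and $y_n=y_*+v_n$. If $y_n\ge0$, then $p(\theta_n)-\rho\le-\kappa y_n$ by (3.4). If $y_n<0$, then $p(\theta_n)-\rho\le-Ly_n$. In both cases $p(\theta_n)-\rho\le-\kappa v_n+L|y_*|$. Consequently, whenever $v_n\le\delta/2$,

$$2v_n(p(\theta_n)-\rho)\le-\frac{3\kappa}2v_n^2+\frac{2L^2}{\kappa}y_*^2.$$

We insert this in (3.7), sum, and use (3.5). If $v_i\le\delta/2$ for all $n_0<i\le n$, the result is

$$\Phi_n+\frac\kappa2\sum_{i=n_0+1}^nv_i^2\le\Phi_{n_0}+\frac{2L^2}{\kappa}Ny_*^2+\frac\ell\kappa+c(1+\ell)\le C_1c^2\ell.\tag{3.8}$$

Conversely, if $\Phi_{n-1}\le C_1c^2\ell$, then

$$v_n^2=\frac{c\,\Phi_{n-1}\tau_{n-1}}{\tau_n^2}\le\frac{2C_1c^3\ell}{r}\le\frac{2C_1}{c}.$$

The constant $C_1$ does not depend on $c$, so we may choose $c_0\ge8C_1/\delta^2$. Then $v_n\le\delta/2$, and (3.8) holds for all $n_0\le n\le N$ by induction.

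At $n=N$ we have $\tau_N=r$. Thus $(D_N^+)^2\le C_1c\ell r\le C_1r^2/c^3$, which is at most $r^2$ if $c_0^3\ge C_1$. It follows that $K=k-r+D_N\le k$. Also $y_n^+\le|y_*|+v_n$ for $n>n_0$, so (3.6) and (3.8) give $\sum_{n\le N}(y_n^+)^2\le Cc^2\ell\le Cr$. This proves (a).

Both recursions are unchanged when $(\theta_n,Y_n,\rho)$ is replaced by $(-\theta_n,1-Y_n,1-\rho)$. The same argument therefore gives $D_N\ge-r$ and the bound on $\sum(y_n^-)^2$ when $u\ge a+\delta$. This proves (b). ∎

The next theorem compares one run of the algorithm with the benchmark test at each interior value. Its proof uses Lemma 1 twice, once for the exceedances and once for the non-exceedances.

**Theorem 2.** *Assume (S), $N\ge N_0$ and $c_0\le c\le\log N$. Put $\varepsilon=Cc^4\log N/N$. For every $\theta\in[a+2\delta,b-2\delta]$, the output of Algorithm 1 satisfies*

$$\beta(p_t(\theta)+\varepsilon)-\frac7N\le P(\hat U<\theta\mid T_0=t)\le\beta(p_t(\theta)-\varepsilon)+\frac7N.$$

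**Proof.** Let $G$ be the event of Lemma 2.

*The boundary cases.* Suppose that $u<a+\delta$. On $G$, part (a) of the lemma gives $\hat U\le u+\sqrt{Cr/m}<\theta$. Also $p(\theta)\le\rho-\kappa\delta$ by (3.4). Since $W$ concentrates exponentially around $\alpha$, we get $\beta(p(\theta)-\varepsilon)\ge1-1/N$, and both inequalities follow.

Suppose that $u>b-\delta$. On $G$, either $\hat U=b$, or part (b) gives $\hat U\ge u-\sqrt{Cr/m}>\theta$. Now $p(\theta)\ge\rho+\kappa\delta$, so $\beta(p(\theta)+\varepsilon)\le1/N$, and again both inequalities follow.

In the remaining case $a+\delta\le u\le b-\delta$. Then $p(u)=\rho$, and on $G$,

$$k-2r\le K\le k,\qquad\sum_{n\le N}y_n^2\le Cr.$$

*The upper bound.* On $G\cap\{\hat U<\theta\}$, the inequality of the arithmetic and geometric means and a Taylor expansion around $\hat U$ give

$$\Bigl(\prod_{n\in\mathcal A}q_t(\theta_n)\Bigr)^{1/m}\le\frac1m\sum_{n\in\mathcal A}q_t(\theta_n)\le q_t(\hat U)+\frac L{2m}\sum_{n\le N}y_n^2\le q_t(\theta)+\frac{Cr}N.$$

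Lemma 1 gives the upper bound.

*The lower bound.* Let $j=k-2r$. On $G$, let $\mathcal B$ be the set of the first $j$ non-exceedances, and let $\tilde U$ be the average of their design points. We show that $\tilde U$ is close to $\hat U$. Put $\Sigma=\sum_{n\le N}y_n$. By Lemma 2(c) and $|p(\theta_n)-\rho|\le L|y_n|$,

$$\sum_{n\le N}Y_ny_n=\rho\Sigma+O(r),\qquad\sum_{n\le N}(1-Y_n)y_n=(1-\rho)\Sigma+O(r).$$

At most $2r$ exceedances lie outside $\mathcal A$, and at most $2r$ non-exceedances lie outside $\mathcal B$. Moreover $m=(1-\rho)N-r$, $j=\rho N-r$ and $|y_n|\le b-a$. Hence both $\hat U$ and $\tilde U$ equal $u+\Sigma/N+O(r/N)$.

On $G\cap\{\hat U\ge\theta\}$ we therefore have

$$\Bigl(\prod_{n\in\mathcal B}p(\theta_n)\Bigr)^{1/j}\le p(\tilde U)+O(r/N)\le p(\theta)+\frac{Cr}N.$$

Apply Lemma 1 to the variables $Y_n$. If $V_{(1)}<\dots<V_{(N)}$ are uniform order statistics, we obtain

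$$P(\hat U\ge\theta)\le\frac6N+P\{V_{(j)}\le p(\theta)+Cr/N\}.$$

The spacing $V_{(k+1)}-V_{(j)}$ has the law of $V_{(2r+1)}$. By Chernoff's bound,

$$P\{V_{(k+1)}-V_{(j)}>8r/N\}=P\{\mathrm{Bin}(N,8r/N)\le2r\}\le e^{-9r/4}\le1/N.$$

Since $V_{(k+1)}$ has the law of $W$, the lower bound follows. ∎

**Corollary 2.**

*(a) Suppose that $p_t$ satisfies (S), and that $p_t(U)=\alpha$ for some $U\in(a,b)$. If $c\to\infty$ with $c\le\log N$, then, given $T_0=t$,*

$$\sqrt N(\hat U-U)\xrightarrow{d}\mathcal N\Bigl(0,\frac{\alpha(1-\alpha)}{p_t'(U)^2}\Bigr).$$

*(b) Suppose that (L) holds, that (S) holds with the same constants for all $t$, and that the laws $P_\theta$ are continuous. For $N\ge N_0$, $c_0\le c\le\log N$ and $\theta\in[a+2\delta,b-2\delta]$,*

$$1-\alpha\le P_\theta(\theta\le\hat U)\le1-\alpha+\frac{Cc^4\log N}{N}.$$

**Proof.** For (a), choose $\delta$ small enough and apply Theorem 2 at $\theta=U+y/\sqrt N$. We have $p_t(\theta)=\alpha-|p_t'(U)|y/\sqrt N+O(1/N)$ and $\sqrt N\varepsilon\to0$. The claim follows because $\sqrt N(W-\alpha)$ converges in distribution to $\mathcal N(0,\alpha(1-\alpha))$.

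For (b), the first inequality is Theorem 1. Since $p_{T_0}(\theta)$ is uniform, Theorem 2 gives

$$P_\theta(\hat U<\theta)\ge E(W-\varepsilon)^+-\frac7N\ge\alpha-\varepsilon-\frac8N.\qquad∎$$

The variance in (a) is that of RM with the optimal step constant. It is also the variance that Fisher, Schweiger and Rosset (2016) found for the ideal quantile regression design. In (b), a fixed gain $c\ge c_0$ gives an excess of $O(\log N/N)$. A slowly growing gain loses only the factor $c^4$, and needs no knowledge of $c_0$.

## 4. Evaluation

We evaluate the procedure analytically, by examining its assumption and comparing it with the best that any valid procedure can do.

### 4.1 When log-concavity holds

We use two standard facts (Prékopa, 1973). Marginals and convolutions of log-concave functions are log-concave. In particular, a log-concave density has a log-concave distribution function and a log-concave survival function.

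It follows that (L) holds, for both upper and lower limits, in every location family with a log-concave density. This covers the normal and logistic means, and the normal standard deviation on the logarithmic scale. It also holds for a binomial proportion, where $q_t$ is constant or is a beta distribution function with both parameters at least one.

More generally, let $T=g(\theta,\zeta)$, where the random vector $\zeta$ has a log-concave density, and $g$ is jointly quasiconcave and nondecreasing in $\theta$. The set $\{g>t\}$ is convex, so (L) holds.

The tail condition of Corollary 1(b) is considerably weaker. It holds whenever $q_t$ is concave on $\{q_t\ge1/2\}$. This includes every location family with a symmetric unimodal density, even one with Cauchy tails.

### 4.2 When log-concavity fails

Under (S), Theorem 2 shows that Algorithm 1 remains nearly valid without (L). The guarantee for every search, however, characterizes log-concavity.

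**Proposition 1.** *Let $\Theta$ be open and $N-k\ge2$. Suppose that the laws $P_\theta$ live on a common open interval, on which they have positive densities that are jointly continuous in $(\theta,t)$. The exceedance average has error probability at most $(k+1)/(N+1)$ for every search and every $\theta$ if and only if (L) holds.*

**Proof.** Sufficiency is Theorem 1. By Scheffé's lemma, $\theta\mapsto P_\theta$ is continuous in total variation, and $q_t(\theta)$ is jointly continuous. If (L) fails, some $\log q_t$ is not midpoint concave. There are then $\theta_*$, $h>0$ and an open interval $I$ inside the support such that

$$q_t(\theta_*-h)\,q_t(\theta_*+h)>q_t(\theta_*)^2\qquad\text{for all }t\in I.$$

Consider the search that always simulates at $\theta_*$, with one exception. If $t\in I$ and the first $N-2$ simulations give exactly $m-2$ exceedances, the last two are made at $\theta_*-h$ and $\theta_*+h$. This search has $\hat U=\theta_*$ whenever there are at least $m$ exceedances.

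Without the exception, that event has probability exactly $(k+1)/(N+1)$ under $P_{\theta_*}$. The exception occurs with positive probability, and strictly increases the chance that both remaining simulations are exceedances. Hence $P_{\theta_*}(\hat U=\theta_*)>(k+1)/(N+1)$. By continuity in total variation, $P_\theta(\hat U<\theta)>(k+1)/(N+1)$ for $\theta$ slightly larger than $\theta_*$. ∎

### 4.3 How conservative must a valid limit be?

We now allow any *procedure*, meaning a search with $N$ simulations followed by any randomized rule that reports a limit $\hat U$. The procedure sees $t$ and the simulated values, but is not told the family. It is *valid over a class* if its coverage is at least $1-\alpha$ at every parameter value, in every family of the class.

We measure it in a reference model with $\Theta=[0,3]$, in which $T$ is exponential with mean $e^\theta$. This model satisfies (L), and satisfies (S) uniformly in $t$. The exact endpoint is $U(t)=\log(t/x_\alpha)$, where $x_\alpha=-\log(1-\alpha)$. Let a bar denote projection onto $J=[1,2]$.

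Randomizing between trivial limits can give exact coverage, so some accuracy must be required. We assume that, in the reference model,

$$E\bigl(|\overline{\hat U}-\overline{U(t)}|\;\big|\;T_0=t\bigr)\le M/\sqrt N\qquad\text{for all }t>0.\tag{4.1}$$

The average excess coverage in the reference model is

$$\Delta=\int_J\{P_\theta(\theta\le\hat U)-(1-\alpha)\}\,d\theta.$$

**Theorem 3.** *There are $c_1>0$ and $N_1$, depending only on $\alpha$ and $M$, such that the following hold for $N\ge N_1$ and every procedure satisfying (4.1).*

*(a) If it is valid over all stochastically increasing families, then $\Delta\ge c_1N^{-1/2}$.*

*(b) If it is valid over all stochastically increasing families that satisfy (L), then $\Delta\ge c_1N^{-1}$.*

**Proof.** As in lower bounds for honest nonparametric intervals (Low, 1997), we perturb the model locally. Let $d=1$ in (a) and $d=2$ in (b), and let $0<h\le1/2$. For $\theta\in J$, consider the exponential family of laws whose rate $\lambda_\theta(x)$ at the parameter value $x$ equals $e^{-x}$ outside $[\theta-h,\theta+h]$. Inside this interval, the rate is defined as follows.

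- In (a), it equals $e^{-(\theta-h)}$ on $[\theta-h,\theta]$, and then decreases linearly to $e^{-(\theta+h)}$.
- In (b), it is the chord of $e^{-x}$.

In both cases the rate is nonincreasing, so the family is stochastically increasing. In (b) the rate is also convex, so $q_t=e^{-t\lambda_\theta}$ satisfies (L). We have

$$1\le e^x\lambda_\theta(x)\le1+Ch^d,\qquad e^\theta\lambda_\theta(\theta)=1+\zeta,$$

where $\zeta=e^h-1$ in (a) and $\zeta=\cosh h-1$ in (b). Thus $h^d/2\le\zeta\le1$.

Fix $t$. Let $\pi(\theta,t)$ and $\tilde\pi(\theta,t)$ be the conditional probabilities of $\hat U<\theta$ under the reference simulator and under the simulator perturbed at $\theta$. Let $H(\theta,t)$ be the $L^2$ distance between the square roots of the densities of the two complete records of the run.

A simulation within $h$ of $\theta$ contributes at most $Ch^{2d}$ to the Kullback–Leibler divergence of the reference record from the perturbed one. Other simulations contribute nothing. By the chain rule,

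$$H(\theta,t)^2\le Ch^{2d}\,E\,\#\{n:|\theta_n-\theta|\le h\},$$

with the expectation taken under the reference simulator. Therefore $\int_JH^2\,d\theta\le CNh^{2d+1}$.

Put $\omega(\theta,t)=|\pi(\theta,t)-\mathbf 1\{U(t)<\theta\}|$. This is the reference probability that $\hat U$ and $U(t)$ disagree about rejecting $\theta$. Condition (4.1) says exactly that $\int_J\omega\,d\theta\le M/\sqrt N$. The square roots of the two probabilities of any event differ by at most $H$. Applying this to the event of disagreement gives $|\tilde\pi-\pi|\le2H\sqrt\omega+H^2$.

Take $h=\mu/\sqrt N$ with $0<\mu\le1/2$. By the Cauchy–Schwarz inequality, for every $t$,

$$\int_J|\tilde\pi-\pi|\,d\theta\le Ch^d\bigl(\sqrt{M\mu}+\mu^2\bigr).\tag{4.2}$$

Let $f_\theta$ and $\tilde f_\theta$ be the exponential densities with rates $e^{-\theta}$ and $(1+\zeta)e^{-\theta}$. For $\theta\in J$ we have $\tilde f_\theta\le g$ and $|\tilde f_\theta-f_\theta|\le\zeta g$, where $g(t)=(1+t)e^{-t/e^2}$ is integrable. Validity in the perturbed family, at the parameter value $\theta$, gives

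$$\begin{aligned}\alpha\ge\int\tilde\pi\tilde f_\theta\,dt\ge{}&\int\pi f_\theta\,dt+\int_{U(t)<\theta}(\tilde f_\theta-f_\theta)\,dt\\&-\zeta\int\omega g\,dt-\int|\tilde\pi-\pi|\,g\,dt.\end{aligned}$$

The second term on the right equals $(1-\alpha)(1-e^{-x_\alpha\zeta})$, which is at least $c_\alpha\zeta$ for a constant $c_\alpha>0$. Integrating over $J$ and using (4.2), we obtain

$$\Delta\ge\zeta\bigl(c_\alpha-CM/\sqrt N\bigr)-Ch^d\bigl(\sqrt{M\mu}+\mu^2\bigr).$$

For $\mu$ small enough and $N$ large enough, this is at least $c_\alpha h^d/8=c_1N^{-d/2}$. ∎

Algorithm 1 satisfies (4.1). Indeed, Theorem 2 with $\delta=1/2$ gives

$$\omega(\theta,t)\le P\{|W-\alpha|+\varepsilon\ge|p_t(\theta)-\alpha|\}+7/N.$$

The argument for (3.4) gives $|p_t(\theta)-\alpha|\ge\kappa|\theta-\Pi U(t)|$. Hence

$$\int_J\omega\,d\theta\le2(E|W-\alpha|+\varepsilon)/\kappa+7/N=O(N^{-1/2}).$$

Thus Algorithm 1, with a fixed gain $c\ge c_0$, is within a factor of order $\log N$ of the bound in (b). By (a), no procedure of comparable accuracy can match it on the strength of monotonicity alone. Its excess coverage would be at least of the order of the Monte Carlo error itself.

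## 5. Confidence limits for the mutation rate in population models

Consider a sample of $n\ge2$ sequences under neutral infinite-sites mutation, with scaled mutation rate $\theta>0$. Let $\Lambda$ be half the total branch length of the genealogy, averaged along the sequence if there is recombination. Given $\Lambda$, the number $S$ of segregating sites is Poisson with mean $\theta\Lambda$, and the law of $\Lambda$ does not depend on $\theta$. The estimator of Watterson (1975) is a fixed multiple of $S$, so we work with $S$.

With recombination, population structure or a changing population size, the law of $\Lambda$ is generally available only through simulation. For upper limits we do not need to know anything about its shape.

**Proposition 2.** *Let $s$ be the observed value of $S$.*

*(a) For every law of $\Lambda$ and every search,*

$$\hat U=\Bigl(\frac1m\sum_{i\in\mathcal A}\theta_i^{\,s+1}\Bigr)^{1/(s+1)}$$

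*has coverage at least $1-(k+1)/(N+1)$. As before, the trivial limit is reported if there are fewer than $m$ exceedances.*

*(b) In the standard coalescent without recombination, (L) holds in the parameter $\log\theta$ for both upper and lower limits. The geometric mean of the corresponding design points is therefore valid in both directions.*

**Proof.** Let $G$ be a gamma variable with shape $s+1$, independent of $\Lambda$. Then $q_s(\theta)=P(G\le\theta\Lambda)$. With $\varphi=\theta^{s+1}$,

$$\frac{dq_s}{d\varphi}=\frac{E\bigl(\Lambda^{s+1}e^{-\theta\Lambda}\bigr)}{(s+1)!}.$$

This is nonnegative and nonincreasing in $\theta$. So $q_s$ is concave in $\varphi$, hence log-concave, and (a) follows from Corollary 1(a).

In the standard coalescent, $\Lambda$ is a sum of independent exponential variables with rates $1,\dots,n-1$. It therefore has the law of the maximum of $n-1$ standard exponential variables, and $\log\Lambda$ has density

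$$(n-1)\,e^{v-e^v}\bigl(1-e^{-e^v}\bigr)^{n-2}.$$

The function $e^{v-e^v}$ is a log-concave density and $1-e^{-e^v}$ is its distribution function, so this product is log-concave. The density of $\log G$ is also log-concave, and hence so is that of $\log G-\log\Lambda$. Since

$$q_s(\theta)=P(\log G-\log\Lambda\le\log\theta),$$

both $q_s$ and $1-q_s$ are log-concave in $\log\theta$. The probability needed for lower limits is $P_\theta(S<s)$, which equals $1-q_{s-1}(\theta)$ for $s\ge1$ and vanishes for $s=0$. This proves (b). ∎

Part (b) covers the model and the logarithmic scale used by Fisher, Schweiger and Rosset (2016). Part (a) covers any demographic model, provided that the simulations are made from it.

Efficiency is also retained in (a). If $P(\Lambda>0)>0$, the derivative above is smooth and strictly positive. Thus, for fixed $s$, condition (S) holds in the parameter $\varphi$ on any compact interval inside $(0,\infty)$. Run Algorithm 1 in that parameter, on an interval that contains the exact endpoint in its interior. Corollary 2(a) and the delta method then give the RM variance for the limit on $\theta$.

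## 6. Discussion

We have shown that the level of a Monte Carlo test survives when its simulations are spread over adaptively chosen parameter values, provided that the tail probability is increasing and log-concave. The test then applies at the average of the exceedance points. Under the additional smoothness condition, one run of $N$ simulations gives a valid confidence limit with no first order loss relative to Robbins–Monro.

Theorem 1 separates validity from the design of the search. Quantile regression, prior information or a learned surrogate can all be used to choose the design points. An error in these working models can lengthen the interval, but cannot bring its coverage below the nominal level.

The efficiency results are asymptotic. The constants in Algorithm 1 were chosen to keep the proof short, and we have not studied its numerical performance. For budgets of a hundred simulations or fewer, Theorem 1 applies in full, but a smaller reserve $r$ or a different steering rule will be needed. The average must include a number of exceedances that is fixed in advance, so such a rule has to leave little chance of more than $k$ non-exceedances.

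Two questions remain open. We do not know whether the factor $\log N$ between Corollary 2(b) and Theorem 3(b) can be removed. We have also treated only a scalar parameter. The product inequality in Theorem 1 holds for log-concave functions in any dimension, but a limit in the presence of nuisance parameters must exclude all their values at once, and this requires a further idea.
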